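# The strength of subdivided inequalities over cut polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subdividing the triangle inequalities in a sparse graph gives the same maximum cut bound as imposing them on the complete graph. We show that no other facet behaves in this way, even approximately. On graphs of odd girth at least $g$, all subdivided inequalities whose supports exclude a fixed minor certify only an $O(1/g)$ fraction of uncut edges. Any fixed non-triangle facet, imposed on the complete graph with its switchings and the triangle inequalities, certifies a fraction $\Omega(g^{-\gamma})$ with $\gamma<1$ on some of these graphs. For the smallest bicycle wheel the best exponent is exactly $\log_2(3/2)$. We also give weighted instances that this wheel solves exactly on the complete graph, but on which supports of treewidth up to a small multiple of $n$ leave a constant relative gap. Finally, in random graphs $G(n,n^{-\beta})$ with $0<\beta<1/2$, bicycle wheels start to improve the cycle bound by a constant factor at $\beta=3/8$ with subdivision and at $\beta=1/3$ without it.

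*Keywords:* Maximum cut; Cut polytope; Subdivision; Projection

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices. Its *cut polytope* $P_G^C$ is the convex hull in $\mathbb R^E$ of the incidence vectors of its cuts. A known valid inequality can be used in two ways when $G$ does not contain its support. One may add the missing edges with weight zero and work on the complete graph. Or one may stay in $\mathbb R^E$ and *subdivide*, replacing the missing edges by walks. Barahona [2] showed that the two ways are equivalent for triangle inequalities, whose subdivisions are the cycle inequalities. Barahona and Mahjoub [3] studied the bicycle wheel inequalities and the subdivision operation, Gerards [8] separated the former, and Cheng [4] separated their subdivisions at essentially the same cost. One may therefore hope that subdivision recovers most of the strength of the complete graph, at least when richer supports are allowed.

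We show that this fails for every facet other than a triangle inequality. Fix such a facet of the cut polytope of some $K_q$, $q\ge3$, and fix an excluded minor. On suitable graphs, the facet and its switchings, together with the triangle inequalities on the complete graph, certify arbitrarily many times more uncut edges than all subdivided inequalities whose supports exclude that minor. These supports may have any size and any coefficients. This is proved in Section 3, where we also find the exact order of the largest possible gain, in terms of the odd girth, for the smallest bicycle wheel. Section 4 shows that, on some weighted graphs, supports of treewidth $\Omega(n)$ are needed to match $O(n)$ triangle inequalities and copies of this wheel. Section 5 shows that subdivision nevertheless has a provable benefit on random graphs, the setting of the experiments in [4].

## 2. Preliminaries

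We describe a cut by *spins* $\sigma_v=\pm1$; an edge is cut if its ends have different spins. Thus $z\in P_G^C$ if and only if some random choice of spins cuts each edge $e$ with probability $z_e$. The *triangle inequalities* are $z_{uv}\le z_{uw}+z_{vw}$ and $z_{uv}+z_{uw}+z_{vw}\le2$. The *cycle inequalities* are $\sum_{e\in F}(1-z_e)+\sum_{e\in C\setminus F}z_e\ge1$, where $C$ is a cycle and $F\subseteq C$ has odd size. A *switching* of an inequality replaces $z_e$ by $1-z_e$ on the edges of a cut. See [5] for background.

A *bicycle wheel of size* $m$, where $m\ge3$ is odd, has a rim cycle of length $m$ and two adjacent hub vertices joined to the whole rim. Its inequality bounds the sum of $z$ over its $3m+1$ edges by $2m$. For $m=3$ this is

$$\sum_{e\in E(K_5)}z_e\le6.\tag{1}$$

The *generalized bicycle wheel inequalities* of [4] are obtained as follows. Map the vertices of the wheel into $V$, and replace each of its edges by a nonempty walk between the images of its ends. Declare an odd number of steps of each walk positive. A step along $e$ *costs* $1-z_e$ if it is positive and $z_e$ otherwise. The inequality says that the total cost is at least $m+1$.

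In general, a subdivided inequality is a valid inequality for a subdivision $T$ of the original support, transferred to $G$ along a homomorphism $\varphi:T\to G$. The coefficients of edges with the same image are added [3,4]. For a class $\mathcal T$ of graphs we therefore put

$$R(G,\mathcal T)=\{z\in\mathbb R^E:(z_{\varphi(e)})_{e\in E(T)}\in P_T^C\text{ for all }T\in\mathcal T\text{ and all homomorphisms }\varphi:T\to G\}.$$

Let $\mathcal M_h$ be the class of graphs with no $K_h$ minor, where $h\ge4$. Let $\mathcal W_k$ be the class of graphs of treewidth at most $k$, where $k\ge2$. Both are closed under subdivision. So a point of $R(G,\mathcal M_h)$ or $R(G,\mathcal W_k)$ satisfies every subdivided inequality whose original support is in the class. Bicycle wheels belong to $\mathcal W_4\subseteq\mathcal M_6$.

For the other approach, let $I$ be a valid inequality for the cut polytope of $K_q$. On the complete graph with vertex set $V$, impose all triangle inequalities, and impose $I$ on every ordered $q$-tuple of distinct vertices. Let $Q(G,I)$ be the projection of this polytope onto $\mathbb R^E$. Define $Q^*(G,I)$ in the same way, using all switchings of $I$ as well.

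The *deficiency* of a relaxation $P$ of $P_G^C$ is

$$\operatorname{def}P=1-\frac1{|E|}\max_{z\in P}\sum_{e\in E}z_e .$$

It is the fraction of edges that $P$ certifies to be uncut in every cut, and it is at most $1/2$.

We use the following results of Klein, Plotkin and Rao [11], Mader [12] and Spencer [17].

**Proposition 2.1** ([11,12]). *For every $h$ there are constants $c_h,D_h\ge1$ such that the following hold for every $T\in\mathcal M_h$.*

(a) *For each $\Delta>0$ there is a random partition of $V(T)$ in which any two vertices of a part are within distance $\Delta$ in $T$, and each edge joins different parts with probability at most $c_h/\Delta$.*

(b) *$T$ has an orientation with all out-degrees at most $D_h$.*

**Proposition 2.2** ([17]). *Fix $0<\beta<1$, a graph $H$ and an edge $e$ of $H$. For $X\subseteq V(H)$ put $\psi(X)=|X|-\beta|E(H[X])|$. Suppose that $\psi(X)>2-\beta$ whenever $X$ properly contains the ends of $e$. Then, with probability tending to $1$, all edges of $G(n,n^{-\beta})$ are the image of $e$ under the same positive number of embeddings of $H$, up to a factor $1+o(1)$.*

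## 3. Graphs of large odd girth

We first bound the strength of subdivided inequalities. Their coefficients can have both signs, so we need a vector that lies exactly in each $P_T^C$; it is not enough that it be dominated by a point of $P_T^C$.

**Proposition 3.1.** *For every $h\ge4$ there is a constant $C_h$ such that $\operatorname{def}R(G,\mathcal M_h)\le C_h/g$ whenever $G$ has odd girth at least $g\ge5$.*

**Proof.** Put $D=D_h$, $\eta=3c_h/g$ and $\lambda=8D\eta$. We show that the deficiency is at most $\lambda/2$. This is clear if $\lambda\ge1$, so assume $\lambda<1$. Let $T\in\mathcal M_h$ have a homomorphism to $G$. Then $T$ also has odd girth at least $g$. It suffices to show that the constant vector $1-\lambda/2$ belongs to $P_T^C$.

Take the partition of Proposition 2.1(a) with $\Delta=g/3$. In each part choose a vertex $o$, and give each vertex $v$ of the part the spin $(-1)^{\operatorname{dist}(o,v)}$. An uncut edge inside a part would give an odd closed walk of length at most $2g/3+1<g$. So each edge $e$ is uncut with some probability $x_e\le\eta$.

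Next we show that every vector $y$ with $\frac12\le y_e\le\frac12+\frac1{8D}$ for all $e$ belongs to $P_T^C$. Orient $T$ as in Proposition 2.1(b). Make each vertex a *leader* independently with probability $1/2$. Each other vertex selects at most one outgoing edge, each with probability $1/D$. If the selected edge $e$ ends at a leader, then with probability $8D(y_e-\frac12)$ the vertex *follows* $e$, taking the spin opposite to that leader. All remaining vertices receive independent uniform spins.

The edge $e$ is followed with probability $2(y_e-\frac12)$, and it is then cut. Otherwise its ends have independent uniform spins, given all the selections, because $T$ has no triangle. Hence $e$ is cut with probability $y_e$.

Now take $y_e=\frac12+(1-\lambda)x_e/\lambda$, which is in the allowed range. Then $(1-\lambda)(1-x_e)+\lambda y_e=1-\lambda/2$ for every $e$, and convexity completes the proof. $\square$

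We now construct graphs on which the complete graph does better. Let $M\ge4$ and $N\ge2$ be even, and let $m\ge3N/2$. Put

$$\Lambda=\{Mx:x\in\mathbb Z^m,\ \textstyle\sum_i x_i\text{ is even}\},\qquad\Gamma=\mathbb Z^m/\Lambda .$$

All the vectors $\pm Me_i$ represent one element $\omega\in\Gamma$, which has order two. The *type* of an integer vector is the multiset of absolute values of its nonzero entries. A vector is *basic* if its type consists of $N$ ones. Let $G(M,N,m)$ have vertex set $\Gamma$, with $x$ adjacent to $x+\omega+\xi$ for every basic $\xi$.

Along an odd closed walk, the basic vectors add up to $\omega$ in $\Gamma$. Their sum is then a nonzero element of $M\mathbb Z^m$. So $G(M,N,m)$ has odd girth at least $M$.

Consider either $Q(G,I)$ or $Q^*(G,I)$ for this graph, and let $\varepsilon$ be its deficiency. Take an optimal point on the complete graph. Average it over the group generated by the translations and the signed permutations of coordinates. These maps are automorphisms of $G$ and they preserve the constraints. We obtain an optimal point of the form $z_{xy}=f(y-x)$, where $f(\zeta)$ and $f(\omega+\zeta)$ depend only on the type of the integer vector $\zeta$. In particular, $f(\omega+\xi)=1-\varepsilon$ for basic $\xi$.

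In each inequality used below, the difference of two of the vertices is $\omega$, $\zeta$ or $\omega+\zeta$, with $0<\|\zeta\|_\infty\le M/2$. So the vertices are distinct.

Write $\xi'=(1,0,1)$, $\xi''=(0,1,-1)$ and $\xi=\xi'+\xi''=(1,1,0)$, where each entry is repeated $N/2$ times and the vectors are padded with zeros. All three are basic. The triangle on $0,\omega+\xi',\xi$, followed by the triangle on $0,\omega,\omega+\xi$, gives

$$f(\xi)\le2\varepsilon,\qquad f(\omega)\ge1-3\varepsilon.\tag{2}$$

If $\|\zeta\|_\infty=M/2$, then reversing the sign of a largest entry of $\zeta$ gives a representative of $\zeta-\omega$ of the same type. The triangle on $0,\zeta,\omega$ therefore gives

$$f(\omega)\le2f(\zeta)\qquad\text{if }\|\zeta\|_\infty=M/2.\tag{3}$$

So $f$ must grow from at most $2\varepsilon$ at scale $1$ to about $1/2$ at scale $M/2$. Triangle inequalities allow linear growth. We shall see that any further facet forces a power saving.

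**Proposition 3.2.** *Let $(Y,d)$ be a finite metric space with integer distances. There is a map $\Phi$ from $Y$ to some $\mathbb Z^r$ such that, for $x\ne y$, the type of $\Phi(x)-\Phi(y)$ depends only on $d(x,y)$ and has largest element $d(x,y)$.*

**Proof.** The coordinates of $\Phi$ will be integer-valued $1$-Lipschitz functions. Suppose that $2\le j\le d(x,y)$. Put $F(y)=j$, and $F(w)=\min\{d(x,w),j-1\}$ for $w\ne y$. This function is $1$-Lipschitz. It differs by $j$ on the pair $\{x,y\}$, and by less than $j$ on all other pairs.

Let $j$ decrease from the diameter to $2$. At stage $j$, add copies of these functions until all pairs at distance at least $j$ differ by exactly $j$ in the same positive number of coordinates. Later stages do not change this number.

Let $n_{xy}$ now count the coordinates in which $x$ and $y$ differ by $1$. The all-ones vector is a positive combination of all cut vectors of the complete graph on $Y$, and these vectors span the space. Hence, for a large integer $K$, the vector $(K-n_{xy})$ is a nonnegative rational combination of cut vectors. Repeat all existing coordinates to clear the denominators, and add the corresponding $0/1$ coordinates. All pairs then differ by $1$ in the same positive number of coordinates. $\square$

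Let $I$ be valid for the cut polytope of $K_q$, tight at some cut, and not implied by the triangle inequalities. Switching at the tight cut turns $I$ into an inequality $\sum b_{xy}z_{xy}\le0$. The set of triangle inequalities is invariant under switching, so this inequality is violated by a semimetric. After a small perturbation and scaling, it is violated by a metric $d$ with integer distances at most $D$, for some $D\ge2$. Choose $0<\kappa\le1/2$ with

$$\sum b_{xy}d(x,y)\ge\kappa\|b\|_1 .$$

Let $Y$ consist of these $q$ points and of points $y_0,\dots,y_D$ with $d(y_i,y_j)=|i-j|$. Distances between the two groups are $D$. Take $\Phi$ from Proposition 3.2. For a pair at distance $1$, the type consists of $N_1$ ones. By repeating the coordinates we may assume that $N_1$ is even.

Given $J\ge1$, put $M=2D^J$ and $N=N_1^J$, and let $m$ be large enough for the following construction. We define vectors $\zeta_0,\dots,\zeta_J$ such that $\|\zeta_j\|_\infty=D^j$ and all multiplicities in the type of $\zeta_j$ are divisible by $N_1^{J-j}$. Let $\zeta_0$ be basic. Suppose that $j<J$ and that $s$ occurs $\mu_s$ times in the type of $\zeta_j$. Let $\Phi_j$ be the concatenation, over all $s$, of $\mu_s/N_1$ copies of $s\Phi$. Under $\Phi_j$ the type of a difference again depends only on the distance, and pairs at distance $1$ have the type of $\zeta_j$. Put $\zeta_{j+1}=\Phi_j(y_D)-\Phi_j(y_0)$. It has the required properties.

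Fix $j$, and let $f_t$ be the value of $f$ on the images of the pairs at distance $t$. The triangle inequalities on the images of $y_0,\dots,y_D$ give $f_t\le tf_1$ and $f_D\le f_t+(D-t)f_1$. Hence

$$0\le tf_1-f_t\le Df_1-f_D\qquad(1\le t\le D).$$

For the relaxation $Q^*(G,I)$ we also have $\sum b_{xy}f_{d(x,y)}\le0$. Therefore

$$\kappa\|b\|_1f_1\le\sum b_{xy}\bigl(d(x,y)f_1-f_{d(x,y)}\bigr)\le\|b\|_1(Df_1-f_D).$$

This says that $f(\zeta_{j+1})\le(D-\kappa)f(\zeta_j)$. By (2) and (3),

$$1-3\varepsilon\le4\varepsilon(D-\kappa)^J .$$

Put $\gamma=\log(D-\kappa)/\log D<1$, and take the least $J\ge1$ with $2D^J\ge g$. Then $D^J\le Dg$, so $\varepsilon\ge(Dg)^{-\gamma}/7$. Together with Proposition 3.1, this proves our main result.

**Theorem 3.3.** *Let $q\ge3$. Let $I$ be a valid inequality for the cut polytope of $K_q$ that is tight at some cut and is not implied by the triangle inequalities; any facet-inducing inequality other than a triangle inequality qualifies. There are constants $c>0$ and $\gamma<1$ such that, for every $g\ge5$, some graph $G$ of odd girth at least $g$ satisfies*

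$$\operatorname{def}Q^*(G,I)\ge cg^{-\gamma}\qquad\text{and}\qquad\operatorname{def}R(G,\mathcal M_h)\le C_h/g\quad\text{for all }h\ge4 .$$

*In particular, for every fixed $h$ the ratio of the two deficiencies is unbounded.*

For the bicycle wheel inequality (1) we can find the exponent, and switchings are not needed. Put $\alpha=\log_2(3/2)=0.584\ldots$, and take $M=2^{J+1}$, $N=2\cdot5^J$ and $m=3\cdot5^J$. Let $\zeta_j$ have $N_j=2^{j+1}5^{J-j}$ entries equal to $2^j$ and all other entries zero. Consider the five vectors

$$(1,1,0,0,0),\quad(-1,-1,0,0,0);\qquad(0,0,-1,1,1),\quad(0,0,1,-1,1),\quad(0,0,1,1,-1).$$

The six differences between the two groups have five entries $\pm1$. The four differences within the groups have two entries $\pm2$ and no other nonzero entry.

For $j<J$, multiply the vectors by $2^j$, repeat their coordinates $N_j/5$ times, pad with zeros, and add $\omega$ to the first two. Inequality (1) on the resulting vertices reads

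$$6f(\omega+\zeta_j)+4f(\zeta_{j+1})\le6 .$$

Write $\varepsilon_j=1-f(\omega+\zeta_j)$, so that $\varepsilon_0=\varepsilon$ and $f(\zeta_{j+1})\le\frac32\varepsilon_j$. A triangle inequality and (2) give

$$\varepsilon_{j+1}\le1-f(\omega)+f(\zeta_{j+1})\le3\varepsilon+\tfrac32\varepsilon_j .$$

By induction, $\varepsilon_j\le(7(3/2)^j-6)\varepsilon$. Now (2) and (3) give $1-3\varepsilon\le3\varepsilon_{J-1}$, whence $\varepsilon\ge(2/3)^J/14$. For $g\ge5$, the least $J$ with $2^{J+1}\ge g$ gives $\varepsilon\ge g^{-\alpha}/14$.

To see that this order is best possible, let $G$ be any graph of odd girth at least $g\ge5$. Put $r=g/5$ and

$$\rho_{uv}=\bigl(\min\{\operatorname{dist}(u,v),r\}/r\bigr)^\alpha .$$

Define $c_{uv}=(-1)^{\operatorname{dist}(u,v)}(1-\rho_{uv})$ if $\operatorname{dist}(u,v)<r$, and $c_{uv}=0$ otherwise. The point $z=(1-c)/2$ has value $1-r^{-\alpha}/2\ge1-2g^{-\alpha}$ on $E$. In terms of $c$, the triangle inequalities and the switchings of (1) are

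$$\sum_{u<v}s_us_vc_{uv}\ge-1\ \text{ on three vertices},\qquad\sum_{u<v}s_us_vc_{uv}\ge-2\ \text{ on five vertices},\tag{4}$$

for all signs $s_u=\pm1$.

Among at most five vertices, join two if their distance is less than $r$. A cycle of such pairs gives a closed walk of length less than $g$, which must be even. So the signs of the $c_{uv}$ can be absorbed into the $s_u$, and it is enough to check (4) with $c$ replaced by $1-\rho\ge0$.

By concavity, $(t+1)^\alpha-t^\alpha\le2^\alpha-1=1/2$ for $t\ge1$. It follows that

$$\rho_{uw}\le\max\{\rho_{uv},\rho_{vw}\}+\tfrac12\min\{\rho_{uv},\rho_{vw}\}.\tag{5}$$

If all signs agree, then (4) is trivial. The other case on three vertices is the triangle inequality for $\rho$, which follows from (5).

Suppose that five signs split as $1+4$. Let $X$ be the sum of $1-\rho$ over the four pairs with opposite signs, and let $Z$ be its sum over the other six pairs. Then $Z\ge0$, and the triangle inequalities give $Z\ge3X-6$. Hence $Z-X\ge-2$.

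Suppose finally that they split as $\{a,a'\}$ and $\{b,b',b''\}$. Let $ab$ minimize $\rho$ among the six pairs with opposite signs. By (5),

$$\rho_{bb'}\le\rho_{ab'}+\tfrac12\rho_{ab},\qquad\rho_{bb''}\le\rho_{ab''}+\tfrac12\rho_{ab},$$

$$\rho_{aa'}\le\rho_{a'b}+\tfrac12\rho_{ab},\qquad\rho_{b'b''}\le\rho_{a'b'}+\rho_{a'b''}-\tfrac12\rho_{ab}.$$

The sum of these four inequalities is (4). We have proved the following.

**Theorem 3.4.** *Let $I$ be inequality (1), let $\alpha=\log_2(3/2)$, and let $g\ge5$. Every graph $G$ of odd girth at least $g$ satisfies $\operatorname{def}Q^*(G,I)\le2g^{-\alpha}$. Some such graph satisfies $\operatorname{def}Q(G,I)\ge g^{-\alpha}/14$.*

## 4. Supports of linear treewidth

In Theorem 3.3 the excluded minor is fixed. We now let the treewidth of the supports grow linearly with $n$. Nothing larger can be considered, since $R(G,\mathcal W_{n-1})=P_G^C$.

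Start with a connected $4$-regular expander on $\nu$ vertices: each set $X$ of at most $\nu/2$ vertices has at least $c_0|X|$ outside neighbours, for a fixed $c_0>0$. Such graphs exist for infinitely many $\nu$ [9]. Replace each vertex by an octahedron from which four pairwise edge-disjoint faces have been removed. For each edge of the expander, join two of the resulting holes by the six lateral triangles of an antiprism, using each hole once.

This gives a triangulated closed surface with $6\nu$ vertices of degree eight and $N=16\nu$ faces. We call its $3N/2$ edges *sides*. For a set $A$ of faces, let $\partial A$ be the set of sides lying in exactly one face of $A$. There is a constant $0<\theta\le1$ such that

$$|\partial A|\ge\theta|A|\qquad\text{whenever }|A|\le N/8.\tag{6}$$

Indeed, associate with each expander vertex the $28$ faces of its octahedron and its four antiprisms. They are connected in the dual graph. Let $X_1$ consist of the vertices all of whose faces are in $A$, and $X_2$ of those with some but not all faces in $A$. Then $|X_1|\le|A|/4\le\nu/2$, so $|X_2|\ge c_0|X_1|$. Also $|A|\le28(|X_1|+|X_2|)$ and $|\partial A|\ge|X_2|/2$. This proves (6).

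The dual graph is connected and has an even number of edges, so it has an orientation in which every in-degree is even. For a side $e$ of a face $t$, put $\lambda_{t,e}=-1$ if $e$ is directed into $t$, and $\lambda_{t,e}=1$ otherwise. The three values at $t$ have product $1$. Hence there are signs $s_{t,a}$, for the vertices $a$ of $t$, with $\lambda_{t,ab}=s_{t,a}s_{t,b}$.

We now define the weighted graph $G$. Each surface vertex $a$ gives two adjacent *twins* $a^+$ and $a^-$. Each face $t$ gives two adjacent *hub* vertices. Both are joined to the three vertices $a^{s_{t,a}}$, $a\in t$, which form the *rim* of $t$. These seven edges have weight $1$. The three rim pairs are not edges of $G$.

If a side $ab$ lies in the faces $t$ and $t'$, then exactly one of $a,b$ has different signs in $t$ and $t'$. Charge the side to that vertex. The weight of $a^+a^-$ is the number of sides charged to $a$. Thus $G$ has $n=44\nu$ vertices, maximum degree at most $17$, and integer weights $w_e$ between $0$ and $8$.

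Apply (1) to the hub and rim of each face. A side charged to $b$ contributes two rim pairs $xb^+$ and $xb^-$, and a triangle inequality gives $z_{xb^+}+z_{xb^-}\ge z_{b^+b^-}$. Summing, we obtain

$$w^{\mathrm T}z\le6N.\tag{7}$$

Given spins $\sigma_a$ on the surface vertices, extend them to $G$ as follows. Give $a^\pm$ the spin $\pm\sigma_a$. If the three rim spins of a face agree, give both hub vertices the opposite spin. Otherwise give the two hub vertices different spins, using an independent fair coin. Every cut obtained in this way makes all the inequalities just summed tight. So the maximum weight of a cut is $6N$.

Put $\eta=\theta/72$ and $p=\frac14+\eta$. Let $z^*$ be $1$ on the twin edges, $1-p$ on the edges between hub vertices, and $(1+p)/2$ on the remaining edges. Then

$$w^{\mathrm T}z^*=\tfrac32N+(4+2p)N=(6+2\eta)N.\tag{8}$$

We show that $z^*\in R(G,\mathcal W_k)$ whenever $k+1\le\theta N/2304$.

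By Vizing's theorem, the sides have a proper colouring with nine colours. Given numbers $c_e\in[-\frac19,\frac19]$ on the sides, choose a colour uniformly at random. For each side $ab$ of this colour, independently choose spins with uniform marginals and $\mathbb E\,\sigma_a\sigma_b=9c_{ab}$. Give the other surface vertices independent uniform spins, and extend to $G$ as above. Call the resulting distribution $\mu_c$.

Under $\mu_c$ we have $\mathbb E\,\sigma_a\sigma_b=c_{ab}$ for every side. So the rim spins of $t$ agree with probability $\frac14(1+\sum_{e\subset t}\lambda_{t,e}c_e)$. Call $c$ *balanced on* $A$ if

$$\sum_{e\subset t}\lambda_{t,e}c_e=4\eta\qquad\text{for all }t\in A .$$

In that case $\mu_c$ cuts every twin edge, and every edge at a hub vertex of a face in $A$, with the probability prescribed by $z^*$. Since $\lambda$ takes opposite values at the two faces of a side, $c$ is a flow in the dual graph, and balance prescribes its net value at the faces in $A$.

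For $S\subseteq V$, let $U_S$ consist of the surface vertices that have a twin in $S$, together with the vertices of the faces that have a hub vertex in $S$. Let $C_S$ be the set of faces meeting $U_S$. Then $|C_S|\le24|S|$. The marginal of $\mu_c$ on $S$ depends only on the values of $c$ on sides with both ends in $U_S$. All these sides belong to faces in $C_S$.

**Proposition 4.1.** *One can assign to each $S\subseteq V$ with $|S|\le k+1$ a set of faces $A_S\supseteq C_S$, with $A_\emptyset=\emptyset$, so that the following holds. If $c$ is balanced on $A_S$ and $|S'|\le k+1$, then some $c'$ is balanced on $A_{S'}$ and agrees with $c$ on all sides of faces in $A_S$.*

**Proof.** Let $A_S$ minimize $|\partial A|-\theta|A|/2$ among the sets $A\supseteq C_S$ of size at most $N/8$. By (6) and comparison with $C_S$, we have $\theta|A_S|/2\le3|C_S|$. Hence $|A_S|\le144|S|/\theta\le N/16$, and $A_\emptyset=\emptyset$.

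Keep $c$ fixed on the sides of the faces in $A_S$, and call the other sides free. We need a flow on the free sides, with capacity $1/9$ in either direction, that meets the residual demands at the faces of $B=A_{S'}\setminus A_S$. The remaining faces are unconstrained. By Gale's theorem [7], such a flow exists if, for every $Y\subseteq B$, the absolute value of the total demand of $Y$ is at most the capacity of the free sides in $\partial Y$.

Let $i$ sides join $Y$ to $A_S$, and let $o$ be the number of other sides in $\partial Y$. Since $|A_S\cup Y|\le N/8$, minimality gives

$$o-i=|\partial(A_S\cup Y)|-|\partial A_S|\ge\theta|Y|/2 .$$

The absolute value of the demand is at most $4\eta|Y|+i/9$, and this is at most $o/9$. $\square$

Let $T\in\mathcal W_k$, and let $\varphi:T\to G$ be a homomorphism. Take a tree decomposition of $T$ of width at most $k$, rooted at an empty bag. Working away from the root, use Proposition 4.1 to give each bag $X$ a vector $c_X$ that is balanced on $A_{\varphi(X)}$. Define a distribution on the spins of $X$ by sampling from $\mu_{c_X}$ and giving each $x\in X$ the spin of $\varphi(x)$.

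If $X'$ is a child of $X$, then $\mu_{c_{X'}}$ and $\mu_{c_X}$ have the same marginal on $\varphi(X)$. So the distributions of adjacent bags agree on their intersection. Generate the bags from the root outwards, each conditionally on its intersection with its parent. This gives a random cut of $T$ with the prescribed marginal on every bag. Each edge $e$ of $T$ lies in a bag, so it is cut with probability $z^*_{\varphi(e)}$. Thus $z^*\in R(G,\mathcal W_k)$, and comparing (7) with (8) gives the following result.

**Theorem 4.2.** *Let $I$ be inequality (1). There is a constant $\delta>0$ such that, for infinitely many $n$, some graph $G$ with $n$ vertices, maximum degree at most $17$ and weights in $\{0,\dots,8\}$ has the following properties.*

(a) *The maximum over $Q(G,I)$ equals the maximum weight of a cut. This is certified by $O(n)$ inequalities that use $O(n)$ additional edges.*

(b) *The maximum over $R(G,\mathcal W_{\lfloor\delta n\rfloor})$ is at least $1+\delta$ times the maximum weight of a cut.*

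## 5. Random graphs

Let $G=G(n,p)$ with $p=n^{-\beta}$, where $0<\beta<1/2$ is fixed. All assertions about $G$ below hold with probability tending to $1$. Let $B(G)$ be the maximum of $\sum_ez_e/|E|$ subject to $0\le z\le1$, the cycle inequalities and the bicycle wheel inequalities of $G$. Let $B^*(G)\le B(G)$ be the maximum when the generalized bicycle wheel inequalities are added. The cycle inequalities alone give $2/3+o(1)$; see Poljak and Tuza [15]. Every point of $[\frac13,\frac23]^E$ satisfies them.

Suppose first that $\beta<1/3$. Proposition 2.2 applies to $K_5$, so averaging (1) over all copies of $K_5$ gives $B(G)\le3/5+o(1)$. At the constant vector $3/5$ every walk costs at least $2/5$, and $\frac25(3m+1)\ge m+1$ for $m\ge3$. So $B^*(G)\ge3/5$.

Suppose next that $\beta>1/3$. The expected number of edges lying in bicycle wheels is at most

$$\sum_{m\ge3}(3m+1)n^{m+2}p^{3m+1}=o(n^2p).$$

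Give these edges the value $1/2$, and all other edges the value $2/3$. This point satisfies the bicycle wheel inequalities, so $B(G)=2/3+o(1)$.

Now let $\beta>3/8$. An *odd bipyramid* consists of an odd cycle and two further vertices, each joined to the whole cycle. The expected number of edges lying in odd bipyramids is at most

$$\sum_{m\ge3}3m\,n^{m+2}p^{3m}=O(n^5p^9)=o(n^2p).$$

Give these edges the value $1/2$, and all other edges the value $2/3$. To check the generalized inequalities we need one observation.

**Proposition 5.1.** *Delete an edge from a bicycle wheel. Every homomorphic image of the remaining graph in which the ends of the deleted edge stay distinct contains an odd bipyramid.*

**Proof.** If the hub edge is deleted, then the image of the rim contains an odd cycle, and we are done. Otherwise the hub is mapped to an edge $uv$. Any path on three common neighbours of $u$ and $v$ forms, with $u$ and $v$, a bipyramid over a triangle.

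If a rim edge is deleted, then the rest of the rim is mapped to a walk of even length with distinct ends. Its image contains such a path.

Suppose that the deleted edge joins a hub vertex with image $u$ to a rim vertex with image $a\ne u$. The other rim vertices are mapped to a walk of odd length among the common neighbours of $u$ and $v$. Either its image contains a path on three vertices, or the image is a single edge $bb'$ and the walk runs from $b$ to $b'$. In the latter case both $u$ and $a$ are joined to the triangle $vbb'$. $\square$

At our point every step costs at least $1/3$. A walk with at least two steps, which we call *long*, costs at least $5/6$, and a closed walk costs at least $1$. If at least two of the $3m+1$ walks are long, then the total cost is at least $(3m-1)/3+5/3>m+1$. If some walk is closed, then it is at least $m+1$.

In every other case Proposition 5.1 applies, with the edge of the long walk deleted if there is one. So at least nine of the one-step walks cost $1/2$, and the total is at least $(3m+1)/3+9/6>m+1$. Hence $B^*(G)=2/3+o(1)$ for $\beta>3/8$.

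It remains to treat $1/3<\beta<3/8$. Here few edges lie in copies of $K_5$, but the negative coefficients of subdivided inequalities spread their effect over the whole graph.

A *gadget* on an edge $xv$ has four new vertices $u,a,b,c$ and ten new edges. These are $ux$ and the nine pairs in $\{u,v,a,b,c\}$ other than $uv$. Subdivide $uv$ through $x$ in (1), with $ux$ as the positive step. The resulting inequality says that the sum of $z$ over the ten new edges is at most $6+z_{xv}$. With $y=\frac23-z$, this becomes

$$\sum_{e\text{ new}}y_e\ge y_{xv}.\tag{9}$$

Build a graph $H$ from $K_5$ by placing a gadget on each of its $10$ edges, and then on each of the $100$ new edges. Let $L$ be the set of $1000$ edges added in the second round. Inequality (1) gives $\sum_{e\in E(K_5)}y_e\ge2/3$. So, by (9), every embedding of $H$ in $G$ yields

$$\sum_{e\in L}y_e\ge2/3.\tag{10}$$

We verify that Proposition 2.2 applies to each $e\in L$. Build a set $X\subseteq V(H)$ by taking its vertices in $K_5$ first, and then its new vertices in each gadget, treating each gadget after the one that carries it.

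Adding one, two or three new vertices of a gadget adds at most one, three or six edges, respectively. Adding all four adds ten edges if $x,v\in X$, and at most nine otherwise. In the ten-edge case call the gadget *full*. A full gadget increases $\psi$ by $4-10\beta>1/4$. Since $\beta<3/8$, every other nonempty addition increases $\psi$ by at least $1-\beta$, with equality only for a single vertex. The first nonempty addition is a clique on at most five vertices. Hence every nonempty $X$ has $\psi(X)\ge1$, with equality only if $|X|=1$.

Let $e$ belong to the gadget $H_2$, which is placed on an edge of the gadget $H_1$. Let $X$ contain the ends of $e$. Vertices in other gadgets strictly increase $\psi$, so assume $X\subseteq V(K_5\cup H_1\cup H_2)$.

Suppose that $H_2$ is not full. Then either $X$ is a clique on two to four new vertices of $H_2$, or $H_2$ adds at least $1-\beta$ to a nonempty set. In both cases $\psi(X)\ge2-\beta$, with equality only if $|X|=2$. If $H_2$ is full and $H_1$ is not, the same argument applied to $H_1$ gives $\psi(X)>2-\beta+1/4$. If both are full, then $X$ has at least two vertices in $K_5$, and these contribute more than $5/4$. So $\psi(X)>7/4>2-\beta$.

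We may therefore average (10) over all embeddings of $H$. Since $y$ is bounded, its mean over $E$ is at least $1/1500-o(1)$. The results of this section are summarized as follows.

**Theorem 5.2.** *Let $G=G(n,n^{-\beta})$ with $\beta$ fixed. With probability tending to $1$:*

(a) *if $3/8<\beta<1/2$, then $B(G)$ and $B^*(G)$ are both $2/3+o(1)$;*

(b) *if $1/3<\beta<3/8$, then $B(G)=2/3+o(1)$ and $B^*(G)\le2/3-1/1500+o(1)$;*

(c) *if $0<\beta<1/3$, then $B(G)$ and $B^*(G)$ are both $3/5+o(1)$.*

## 6. Remarks

The closest earlier separation of this kind that we know is between two lift-and-project hierarchies. Schoenebeck, Trevisan and Tulsiani [16] showed that linearly many Lovász–Schrijver rounds leave a gap close to $2$ for maximum cut. O'Donnell and Schramm [14], and Hopkins, Schramm and Trevisan [10], showed that the Sherali–Adams hierarchy does much better. Their level grows with the size of the graph or with the gain sought. In Theorems 3.3 and 4.2 the stronger relaxation uses only one fixed inequality besides the triangle inequalities, with its switchings in Theorem 3.3, and the supports on the weaker side may have unbounded size.

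Several ingredients are borrowed. The amplification of one forbidden metric configuration across the scales of a discrete torus is in the spirit of the dichotomy for metric cotype of Mendel and Naor [13]. The fact that the power $\log_2(3/2)$ of a metric satisfies the pentagonal inequality is due to Deza and Maehara [6]; we included a proof for completeness. The sets $A_S$ in Section 4 are a form of the closure operation on expanders used in proof complexity [1].

The graphs tested in [4] have at most $40$ vertices, so Theorem 5.2 can be compared with those experiments only qualitatively. It does confirm that there is an intermediate range of densities in which the improvement comes entirely from subdivision. We have not determined the limit of $B^*(G)$ in that range. Nor do we know whether the exponent in Theorem 3.4 changes when bicycle wheels of all sizes are imposed on the complete graph.
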